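# Rockafellar's algorithm with bounded errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the errors in the proximal point algorithm may be if its iterates are to remain bounded. For an m-accretive operator $A$ with a zero in any real Banach space, and a constant regularization parameter $\beta$, the critical error level is $\beta\liminf_{\|x\|\to\infty}\operatorname{dist}(0,A(x))$. We also study the iterates below this level. Suppose that $0\in A(0)$, that all values of $A$ outside the ball of radius $M\ge\beta r$ have norm at least $r$, and that the errors do not exceed $\theta\beta r$, where $\theta<1$. As $\theta\to1$, the worst asymptotic size of the iterates has order $(1-\theta)^{-a}$. Here $a=0$ for subdifferentials, $a=1$ for maximal monotone operators (for which we give the exact worst case), and $a=2$ for m-accretive operators in the supremum norm. In general Banach spaces we prove an upper bound with $a=4$. It holds for a wider class of accretive operators, and is sharp in that wider class.

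**Keywords:** Proximal point algorithm, accretive operator, maximal monotone operator, coercivity, bounded errors, worst case.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H06.

## 1 Introduction

Let $X$ be a real Banach space with norm $\|\cdot\|$. A functional $j\in X^*$ is *norming* for $w\in X$ if $\|j\|\le1$ and $j(w)=\|w\|$. An operator $A\subset X\times X$ is *accretive* if for any $(u,\eta),(u',\eta')\in A$ there is a functional $j$, norming for $u-u'$, such that
$$j(\eta-\eta')\ge0.$$
For $\lambda>0$, the resolvent $J_\lambda=(I+\lambda A)^{-1}$ is then single-valued and nonexpansive on the range of $I+\lambda A$. If this range is $X$ for every $\lambda>0$, then $A$ is *m-accretive*. In a Hilbert space $H$ these two notions reduce to monotonicity and maximal monotonicity.

**Notation:** We write $F:=A^{-1}(0)$ and $t_+:=\max\{t,0\}$. The closed ball of radius $t$ about the origin is denoted by $B_t$.

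Rockafellar's proximal point algorithm (PPA) [10] looks for a point of $F$ by means of the recursion
$$x_{n+1}=J_{\beta_n}x_n+e_n,\qquad n\ge0,\tag{1}$$
with parameters $\beta_n>0$ and errors $e_n$. When $A$ is merely accretive, (1) includes the requirement that $J_{\beta_n}x_n$ be defined.

The classical convergence theory needs summable errors. Errors of fixed size rule out convergence in general, and the first thing to decide is whether the iterates can escape to infinity. Boikanyo and Moroşanu [1, Theorem 2], adapting an argument from [9], showed that they cannot if $\inf\beta_n>0$ and $A$ is maximal monotone and *coercive*. The latter means that for some $v_0$ one has $\langle\eta,u-v_0\rangle/\|u\|\to\infty$ as $\|u\|\to\infty$, $(u,\eta)\in A$. They obtained the same conclusion for their modified algorithms [1, Theorems 4 and 7]. For $A=\partial\varphi$ they also proved boundedness when $\varphi(u)\to\infty$ as $\|u\|\to\infty$ and the errors are in $\ell^2$ [1, Theorem 3].

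Boundedness without summable errors was studied further by Khatibzadeh [5]. Zaslavski [11] showed that small persistent errors still allow the PPA to produce approximate solutions. More recently, Le, Mordukhovich and Théra [8] treated bounded errors by adding a strongly monotone regularizing term. These works are set in Hilbert spaces.

Two questions arise. Exactly which operators tolerate errors of a given size? And how large can the iterates remain when the errors are tolerated? The first question is answered by the number
$$\rho(A):=\lim_{t\to\infty}\ \inf\{\|\eta\| : (u,\eta)\in A,\ \|u\|>t\}\in[0,\infty],\tag{2}$$
where $\inf\emptyset=\infty$. We prove in Section 2 that for an m-accretive operator with a zero and $\beta_n\equiv\beta$, every error bound below $\beta\rho(A)$ guarantees boundedness, and no error bound above it does. Nothing is assumed about the geometry of $X$.

For the second question, we fix $M,r,\beta>0$ and $\theta\in(0,1)$, and assume that
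$$0\in A(0),\quad\text{and}\quad \|\eta\|\ge r\ \text{ whenever }(u,\eta)\in A,\ \|u\|>M,\tag{3}$$
$$\beta_n\ge\beta\quad\text{and}\quad\|e_n\|\le\theta\beta r\quad\text{for all }n\ge0.\tag{4}$$
Section 3 gives the exact worst value of $\limsup\|J_{\beta_n}x_n\|$ for maximal monotone operators. It is attained in the plane, and it behaves like $M^2/(2\beta r(1-\theta))$ as $\theta\to1$. For subdifferentials, in contrast, the value never exceeds $2M$.

Other norms are worse. For $M\ge\beta r$ and $\theta$ close to $1$, the worst case for m-accretive operators in the supremum norm has order $M^2/(\beta r(1-\theta)^2)$. In an arbitrary Banach space our upper bound has $(1-\theta)^4$ in the denominator. That bound holds for every accretive operator such that
$$0\in A(0)\quad\text{and}\quad B_r\subset\overline{A(B_M)},\tag{5}$$
a class which contains the m-accretive operators satisfying (3). Section 4 shows that the fourth power is necessary in this class. The operator constructed for this purpose is not m-accretive, so for m-accretive operators in general Banach spaces we only locate the exponent between $2$ and $4$.

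## 2 Boundedness of the PPA

For a sequence generated by (1), we set
$$u_n:=J_{\beta_n}x_n,\qquad \eta_n:=\frac{x_n-u_n}{\beta_n}\in A(u_n),\qquad \sigma_n:=\sum_{k=1}^n\beta_k,\quad\sigma_0:=0.$$
Thus
$$u_n+\beta_n\eta_n=u_{n-1}+e_{n-1}\quad\text{for }n\ge1.\tag{6}$$
When the errors are bounded, $\{x_n\}$ is bounded exactly when $\{u_n\}$ is.

We first check that (3) implies (5) for m-accretive operators. Range results of this kind are known (see Kirk and Schöneberg [6]), and we include a short proof.

**Lemma 1** *If $A$ is m-accretive and satisfies (3), then it satisfies (5).*

**Proof:**

Fix a unit vector $w$, a number $r'\in(0,r)$ and $\lambda>0$. For $s\ge0$ put $p_s:=J_\lambda(sw)$ and $y_s:=(sw-p_s)/\lambda\in A(p_s)$. Then $y_s$ is continuous in $s$, and $y_0=0$. If $\|y_s\|<r'$ for all $s$, then (3) gives $\|p_s\|\le M$, whence $\|y_s\|\ge(s-M)/\lambda\to\infty$, which is absurd.

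So $\|y_s\|=r'$ for some $s$. For this $s$ we have $\|p_s\|\le M$ and $\|y_s-(s/\lambda)w\|\le M/\lambda$. Hence $|r'-s/\lambda|\le M/\lambda$ and $\|y_s-r'w\|\le2M/\lambda$. Letting $\lambda\to\infty$, we get $r'w\in\overline{A(B_M)}$. Such points are dense in $B_r$. ■

The next lemma says that a trajectory confined to a large ball $B_U$ eventually moves with speed of order $\sqrt U$ at most. Its proof starts from the two-index inequality of Crandall and Liggett [4] and Kobayashi [7]. The comparison function is suggested by reading that inequality as a race between two random walks. This point of view was used for the Krasnosel'skii–Mann iteration by Cominetti, Soto and Vaisman [3], and in the presence of errors by Bravo, Cominetti and Pavez-Signé [2].

**Lemma 2** *Let $A$ be accretive, and let $\{x_n\}$ be generated by (1) with $\beta_n\ge\beta>0$ and $\|e_n\|\le c\beta$, where $c>0$. Suppose that $\|u_k\|\le U$ for $N\le k\le N'$, and put*
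$$v:=\left(\frac{24cU}{\beta}+36c^2\right)^{1/2}.$$
*Then $\|u_n-u_m\|\le v(\sigma_n-\sigma_m)$ whenever $N\le m\le n\le N'$ and $\sigma_m-\sigma_N\ge U/(2c)$.*

**Proof:**

Write $D_{n,m}:=\|u_n-u_m\|$. For $n>m\ge1$, choose $j$ norming for $u_n-u_m$ with $j(\eta_n-\eta_m)\ge0$. By (6),
$$\beta_nj(\eta_n)\le D_{n-1,m}-D_{n,m}+c\beta_n,\qquad-\beta_mj(\eta_m)\le D_{n,m-1}-D_{n,m}+c\beta_m .$$
Therefore,
$$\left(\frac1{\beta_n}+\frac1{\beta_m}\right)D_{n,m}\le\frac{D_{n-1,m}}{\beta_n}+\frac{D_{n,m-1}}{\beta_m}+2c.\tag{7}$$
Put $\kappa:=6c/\beta$, so that $v^2=4\kappa U+\kappa^2\beta^2$, and define
$$\phi(t):=\int_0^t(v-\kappa s)_+\,ds,\qquad \Phi_{n,m}:=\phi(\sigma_n-\sigma_m)+\bigl(2U-4c(\sigma_m-\sigma_N)\bigr)_+ .$$
Since $\phi(t)\le vt$, it is enough to prove that $D_{n,m}\le\Phi_{n,m}$ for $N\le m\le n\le N'$. We use induction on $n+m$.

Set $t:=\sigma_n-\sigma_m$. The inequality is immediate if $m=n$, if $m=N$, or if $\phi(t)\ge2U$. In the remaining case $t\ge\beta_n$ and
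$$\phi'(t)^2=v^2-2\kappa\phi(t)>\kappa^2\beta^2,$$
so $\phi$ is a quadratic polynomial on $[0,t+\beta]$. As $\phi$ is concave on $[0,\infty)$, we obtain
$$\frac{\phi(t-\beta_n)-\phi(t)}{\beta_n}\le-\phi'(t)-3c,\qquad\frac{\phi(t+\beta_m)-\phi(t)}{\beta_m}\le\frac{\phi(t+\beta)-\phi(t)}{\beta}=\phi'(t)-3c.$$
The second term of $\Phi_{n,m}$ grows by at most $4c\beta_m$ when $m$ is replaced by $m-1$. Hence
$$\frac{\Phi_{n-1,m}}{\beta_n}+\frac{\Phi_{n,m-1}}{\beta_m}+2c\le\left(\frac1{\beta_n}+\frac1{\beta_m}\right)\Phi_{n,m}.$$
Together with (7) and the induction hypothesis, this gives $D_{n,m}\le\Phi_{n,m}$. ■

We can now prove the general estimate. No effort is made to reduce the numerical constant.

**Theorem 1** *Let $A$ be an accretive operator satisfying (5), and let $\{x_n\}$ be generated by (1) subject to (4). Then, with $K=10^6$,*
$$\limsup_{n\to\infty}\|u_n\|\le K\left(\frac{M}{(1-\theta)^2}+\frac{\theta M^2}{\beta r(1-\theta)^4}\right).\tag{8}$$
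*If $X=\ell^\infty(\Gamma)$ for some set $\Gamma$, then*
$$\limsup_{n\to\infty}\|u_n\|\le K\left(\frac{M}{1-\theta}+\frac{\theta M^2}{\beta r(1-\theta)^2}\right).\tag{9}$$

**Proof:**

Put $\varepsilon:=1-\theta$, $c:=\theta r$ and $L:=6M/(\varepsilon r)$. Let $\mu:=\varepsilon/8$ for the proof of (8), and $\mu:=1/8$ for the proof of (9). Both estimates follow once we show that
$$\limsup_{n\to\infty}\|u_n\|\le U_*:=\frac{148M}{\varepsilon\mu}+\frac{14400\,\theta M^2}{\beta r\varepsilon^2\mu^2}.$$

Step 1: For every $z\neq0$ there is a unit vector $y$ such that
$$j(y)\ge1-\frac\varepsilon4\quad\text{whenever } j \text{ is norming for some } w \text{ with }\|w-z\|\le\mu\|z\|.\tag{10}$$
In the general case take $y=z/\|z\|$, and note that $j(z)\ge\|w\|-\|w-z\|\ge(1-2\mu)\|z\|$.

In $\ell^\infty(\Gamma)$ take $y=\operatorname{sign}z$, and put $t:=\|z\|/8$. Every coordinate of $w$ with modulus greater than $t$ has the sign of the corresponding coordinate of $z$, and $\|w\|\ge7t$. Hence $\|w-ty\|\le\|w\|-t$, which forces $j(y)\ge1$.

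Step 2: We claim that
$$U\ge U_*,\quad\max_{N\le k\le n}\|u_k\|\le U,\quad\sigma_n-\sigma_N\ge L+\frac U{2c}\qquad\Longrightarrow\qquad\|u_n\|\le U-M.\tag{11}$$
Assume the hypotheses of (11), and suppose that $\|u_n\|>U-M$. Then $\|u_n\|\ge U/2$. With $v$ as in Lemma 2, the choice of $U_*$ gives
$$vL+M\le\frac{30M}{\varepsilon}\sqrt{\frac{\theta U}{\beta r}}+\frac{37M}{\varepsilon}\le\frac{\mu U}2\le\mu\|u_n\|.$$
Let $y$ be the vector of Step 1 for $z=u_n$. By (5) there is $(p,\zeta)\in A$ with $\|p\|\le M$ and $\|\zeta-ry\|\le\varepsilon r/4$. Let $m$ be the largest index with $\sigma_n-\sigma_m\ge L$, so that $N\le m<n$.

For $m<k\le n$ we have $\sigma_n-\sigma_k<L$ and $\sigma_k-\sigma_N\ge U/(2c)$. Lemma 2 therefore yields
$$\|(u_k-p)-u_n\|\le vL+M\le\mu\|u_n\|.$$
Choose $j$ norming for $u_k-p$ with $j(\eta_k)\ge j(\zeta)$. By (10), $j(\zeta)\ge r-\varepsilon r/2=c+\varepsilon r/2$. Subtracting $p$ from both sides of (6) and applying $j$, we find
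$$\|u_k-p\|\le\|u_{k-1}-p\|-\frac{\varepsilon r}2\beta_k .$$
Summation over $m<k\le n$ gives $\|u_n-p\|\le\|u_m-p\|-3M$. Thus $\|u_n\|\le U-M$, a contradiction.

Step 3: Since $0\in A(0)$, we have $\|u_n\|\le\|x_n\|\le\|u_{n-1}\|+c\beta_n$, and so $c\sigma_n\ge\|u_n\|-\|u_0\|$. If $\{u_n\}$ were unbounded, we could find $n$ with
$$U:=\|u_n\|=\max_{k\le n}\|u_k\|\ge\max\{U_*,\,2\|u_0\|+2cL\}.$$
This contradicts (11) with $N=0$. Hence $U_\infty:=\limsup\|u_n\|$ is finite.

If $U_\infty>U_*$, apply (11) with $U=U_\infty+M/2$ and $N$ large. Since $\sigma_n\to\infty$, we get $\|u_n\|\le U_\infty-M/2$ for all large $n$, which is impossible. ■

For the converse statements we use the fact that a small surplus in the error bound lets one trajectory catch another.

**Lemma 3** *Let $A$ be m-accretive, and let $\{x'_n\}$ be generated by (1) with errors $\|e_n'\|\le C'<C$. For every $x_0\in X$ there are errors $\|e_n\|\le C$ such that the sequence generated from $x_0$, with the same $\beta_n$, satisfies $x_n=x_n'$ for all large $n$.*

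**Proof:**

Put $d_n:=J_{\beta_n}x_n'-J_{\beta_n}x_n$ and $e_n:=e_n'+t_nd_n$, where $t_n$ is the largest number in $[0,1]$ with $t_n\|d_n\|\le C-C'$. Then
$$\|x'_{n+1}-x_{n+1}\|=(1-t_n)\|d_n\|\le\bigl(\|x_n'-x_n\|-(C-C')\bigr)_+ .\qquad■$$

**Theorem 2** *Let $A$ be an m-accretive operator in a real Banach space, with $F\ne\emptyset$, and let $x_0\in X$.*

(i) *If $\beta_n\ge\beta>0$ and $\limsup\|e_n\|<\beta\rho(A)$, then the sequence generated by (1) is bounded.*

(ii) *If $\beta_n\equiv\beta$ and $C>\beta\rho(A)$, then some errors with $\|e_n\|\le C$ make it unbounded.*

(iii) *Suppose that $\rho(A)=0$, and let $\delta_n\ge0$ satisfy $\sum\delta_n=\infty$. Then, whatever the $\beta_n>0$, some errors with $\|e_n\|\le\delta_n$ make it unbounded.*

**Proof:**

A translation does not change $\rho(A)$, so we may assume that $0\in F$.

(i). Choose $r<\rho(A)$ and $\theta\in(0,1)$ such that $\|e_n\|\le\theta\beta r$ for large $n$. Condition (3) holds for some $M$. Now apply Lemma 1, and then Theorem 1 to a tail of the sequence.

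(ii). There are $(z_k,\zeta_k)\in A$ with $\|z_k\|\to\infty$ and $\beta\|\zeta_k\|<C$. For each $k$, the constant sequence $z_k+\beta\zeta_k$ satisfies (1) with the constant error $\beta\zeta_k$. By Lemma 3 we can visit these points one after another.

(iii). Suppose that $x_N$, and hence $u_N$, has been constructed. Let $T>0$, and choose $N'>N$ with $S:=\sum_{n=N}^{N'-1}\delta_n\ge T+1$. Since $\rho(A)=0$, there is $(z,\zeta)\in A$ with $\|z-u_N\|\ge S$ and $(\sigma_{N'}-\sigma_N)\|\zeta\|\le1$.

For $N\le n<N'$, let $e_n$ point from $u_n$ towards $z$ and have length $\min\{\delta_n,\|u_n-z\|\}$. As $z=J_\lambda(z+\lambda\zeta)$ for every $\lambda>0$,
$$\|u_{n+1}-z\|\le(\|u_n-z\|-\delta_n)_++\beta_{n+1}\|\zeta\|.$$
By induction, $\|u_{N'}-z\|\le\|u_N-z\|-S+1$, so $\|u_{N'}-u_N\|\ge T$. Repeating the construction with $T=1,2,\dots$ makes $\{u_n\}$ unbounded, and $\|x_n\|\ge\|u_n\|$. ■

**Corollary 1** *Let $A$ be m-accretive with $F\neq\emptyset$, let $\beta_n\equiv\beta$, and let $1<p<\infty$. All bounded error sequences produce bounded iterates if and only if $A^{-1}$ maps bounded sets to bounded sets. All error sequences in $\ell^p$ do so if and only if $\rho(A)>0$, and then so do all error sequences tending to zero.*

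Indeed, the condition on $A^{-1}$ says precisely that $\rho(A)=\infty$.

**Remarks:**

1). Coercive operators have $\rho(A)=\infty$. So does the rotation of the plane through a right angle, which is not coercive. Corollary 1 thus gives the weakest hypothesis that can replace coercivity in [1, Theorem 2], among operators with a zero.

2). Both behaviours occur at $C=\beta\rho(A)$. On the real line, $\partial|\cdot|$ and $\tanh$ both have $\rho=1$. For the first, $|e_n|\le\beta$ implies $|u_n|\le|u_{n-1}|$. For the second, $e_n\equiv\beta$ gives $u_n-u_{n-1}=\beta(1-\tanh u_n)$, and hence $u_n\to\infty$.

## 3 The worst case in Hilbert spaces

In this section $X=H$ is a Hilbert space and $b:=\beta r$. For $s\ge M$ put $\tau:=\sqrt{s^2-M^2}$ and
$$G(s):=\begin{cases}\dfrac sM\sqrt{M^2+b^2}&\text{if }b\tau\le M^2,\\[2mm] \tau+b&\text{if }b\tau\ge M^2.\end{cases}$$
Put also
$$\gamma_1:=\sqrt{M^2+b^2}-M,\qquad\gamma_2:=\frac{\gamma_1}{b}\sqrt{M^2+b^2}.$$
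The function $G(s)-s$ equals $\gamma_1s/M$ on the first piece and $b-M^2/(s+\tau)$ on the second. It is continuous and strictly increasing. It starts at $\gamma_1$, takes the value $\gamma_2$ at the junction, and tends to $b$. For $0<C<b$ define
$$R(C):=\begin{cases}M&\text{if }C\le\gamma_1,\\[1mm] CM/\gamma_1&\text{if }\gamma_1\le C\le\gamma_2,\\[1mm] \dfrac{M^2}{2(b-C)}+\dfrac{b-C}2&\text{if }\gamma_2\le C<b.\end{cases}\tag{12}$$
For $C\ge\gamma_1$ this is the solution of $G(s)-s=C$. In all cases, $G(s)-s>C$ for $s>R(C)$.

The following lemma tests monotonicity against a whole ball of values, as in the usual proof of the local boundedness of monotone operators.

**Lemma 4** *Let $A$ be monotone and satisfy (5). If $(u,\eta)\in A$ and $s:=\|u\|>M$, then $\|\eta\|\ge r$ and*
$$\|u+\lambda\eta\|\ge G(s)\quad\text{for all }\lambda\ge\beta.$$

**Proof:**

Monotonicity and (5) give $\langle\eta-y,u\rangle+M\|\eta-y\|\ge0$ for every $y\in B_r$. Thus the ball $\eta+B_r$ does not meet the open convex cone
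$$Q:=\{w\in H:\langle w,u\rangle+M\|w\|<0\}.$$
This cone contains the open ball with centre $-u$ and radius $\tau$, because $\|w+u\|^2<s^2-M^2$ implies $2\langle w,u\rangle<-M^2-\|w\|^2\le-2M\|w\|$.

By separation there is a unit vector $\nu$ with $\langle w,\nu\rangle\le0\le\langle\eta,\nu\rangle-r$ for all $w\in Q$. Consequently
$$\langle u,\nu\rangle\ge\tau\quad\text{and}\quad\langle\eta,\nu\rangle\ge r.$$
In particular $\|\eta\|\ge r$.

Let $u^\perp,\eta^\perp$ be the components orthogonal to $\nu$. Then $\|u^\perp\|\le M$, so for every real $t$,
$$2t\beta\langle u^\perp,\eta^\perp\rangle+\beta^2\|\eta^\perp\|^2\ge-t^2M^2.$$
Moreover $\langle u,\eta\rangle\ge0$, since $0\in A(0)$. For $t\in[0,1]$ we deduce that
$$\|u+\lambda\eta\|^2\ge s^2+2t\beta\langle u,\eta\rangle+\beta^2\|\eta\|^2\ge s^2+2tb\tau+b^2-t^2M^2 .$$
With $t=\min\{1,b\tau/M^2\}$, the right-hand side equals $G(s)^2$. ■

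By Lemmas 1 and 4, conditions (3) and (5) are equivalent for maximal monotone operators.

**Theorem 3** *Let $A$ be a maximal monotone operator satisfying (3), let $\{x_n\}$ be generated by (1) subject to (4), and put $C:=\theta\beta r$. Then*
$$\limsup_{n\to\infty}\|u_n\|\le R(C).$$
*For every choice of $M,r,\beta>0$ and $\theta\in(0,1)$, there are such an operator and such a sequence in the Euclidean plane, with $\beta_n\equiv\beta$, for which $\|u_n\|=R(C)$ for all $n$.*

**Proof:**

Step 1: Fix $s>R(C)$ and put $\delta:=G(s)-s-C>0$. If $\|u_n\|>s$, then (6) and Lemma 4 give
$$\|u_{n-1}\|+C\ge G(\|u_n\|)\ge\|u_n\|+C+\delta.$$
Thus $\|u_n\|\le\max\{s,\|u_{n-1}\|-\delta\}$ for all $n\ge1$, and so $\|u_n\|\le s$ eventually. This proves the upper bound.

Step 2: Identify the plane with $\mathbb C$. If $C\le\gamma_1$, take for $A$ the normal cone operator of $B_M$, with $|x_0|=M$ and no errors.

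Now let $C>\gamma_1$ and $s:=R(C)$, so that $G(s)=s+C$. It suffices to find a maximal monotone $A$ satisfying (3) whose resolvent $J_\beta$ maps the circle of radius $G(s)$ into the circle of radius $s$. We can then take $|x_0|=s+C$ and $e_n=Cu_n/s$.

If $C\le\gamma_2$, the operator $A(p)=irp/M$ has this property.

If $C>\gamma_2$, then $b\tau>M^2$. Put
$$u:=\tau-iM,\qquad\eta:=r+iM/\beta .$$
Then $|u|=s$, $u+\beta\eta=\tau+b=G(s)$ and $\langle u,\eta\rangle=r\tau-M^2/\beta>0$. Consider the rotation invariant set
$$A_0:=\{(p,irp/M):|p|\le M\}\cup\{(\xi u,\xi\eta):|\xi|=1\}.$$
Its first part is monotone. So is its second part, because $\langle(\xi-\xi')u,(\xi-\xi')\eta\rangle=|\xi-\xi'|^2\langle u,\eta\rangle$.

To compare the two parts we may take $\xi=1$. A direct computation gives $\eta-iru/M=-i\langle u,\eta\rangle/M$. Hence, for $|p|\le M$,
$$\Bigl\langle u-p,\ \eta-\frac{irp}M\Bigr\rangle=\langle u,\eta\rangle-\Bigl\langle p,\ \eta-\frac{iru}M\Bigr\rangle\ge\langle u,\eta\rangle\Bigl(1-\frac{|p|}M\Bigr)\ge0.$$
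So $A_0$ is monotone. Any maximal monotone extension $A$ of $A_0$ satisfies (5), hence (3), and has $J_\beta(\xi G(s))=\xi u$ for $|\xi|=1$. ■

Since Lemma 4 concerns a single step, it also applies to the modified algorithms of [1].

**Corollary 2** *Let $A$ be maximal monotone with $F\ne\emptyset$. Let $\{z_n\}$ be bounded, $\alpha_n\in[0,1]$, $\beta_n\ge\beta>0$ and $\sup\|e_n\|<\beta\rho(A)$. Then every sequence satisfying*
$$x_{n+1}=\alpha_nz_n+(1-\alpha_n)J_{\beta_n}x_n+e_n$$
*is bounded.*

**Proof:**

After a translation, (3) and (4) hold for suitable $M,r,\theta$. Put $C:=\theta\beta r$, $Z:=\sup\|z_n\|$ and $s_n:=\|J_{\beta_n}x_n\|$. If $s_n>R(C)$, then Lemma 4 gives
$$s_n+C<G(s_n)\le\|x_n\|\le\max\{Z,s_{n-1}\}+C.$$
By induction, $s_n\le\max\{R(C),Z,s_0\}$ for all $n$, and the conclusion follows. ■

In particular, the coercive operator in Theorems 4 and 7 of [1] need only have a zero and a bounded inverse.

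The growth of $R(C)$ as $C\to b$ is caused by rotation. For subdifferentials it disappears, as the energy argument of [1, Theorem 3] shows.

**Proposition 1** *Let $A=\partial\varphi$ satisfy (3), where $\varphi$ is proper, convex and lower semicontinuous. If $\{x_n\}$ is generated by (1) subject to (4), then $\limsup\|u_n\|\le(1+\theta)M$.*

**Proof:**

Normalize $\varphi(0)=\min\varphi=0$. For $(p,y)\in A$ we have $\varphi(u)\ge\langle y,u-p\rangle$. Lemma 1 therefore gives
$$\varphi(u)\ge r(\|u\|-M)\quad\text{for all }u\in H.\tag{13}$$
Fix $r'\in(\theta r,r)$. If $\|\eta_n\|<r'$, then $\|u_n\|\le M$ and $\varphi(u_n)\le\langle\eta_n,u_n\rangle\le r'M$. If $\|\eta_n\|\ge r'$, then by (6),
$$\varphi(u_n)-\varphi(u_{n-1})\le\langle\eta_n,e_{n-1}-\beta_n\eta_n\rangle\le-\beta r'(r'-\theta r).$$
So $\varphi(u_n)\le r'M$ eventually. Now let $r'\to\theta r$ and use (13). ■

**Remarks:**

1). Keep the normalization $\varphi(0)=\min\varphi=0$. By (13), $\rho(\partial\varphi)>0$ implies that $\varphi(u)\to\infty$ as $\|u\|\to\infty$. Conversely, if $\varphi(u)\ge1$ for $\|u\|\ge t$, then convexity gives $\varphi(u)\ge\|u\|/t$ there, whence $\rho(\partial\varphi)\ge1/t$. By Theorem 2, the growth condition in [1, Theorem 3] is therefore necessary among functions with a minimizer, while its $\ell^2$ condition can be relaxed to $e_n\to0$.

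2). For every $C<b$, the operator $p\mapsto irp/M$ has a trajectory with $\|u_n\|=CM/\gamma_1\ge2\theta M^2/(\beta r)$. Together with the normal cone example, this shows that for each fixed $\theta$ the order $M+M^2/(\beta r)$ in Theorem 1 is already attained in the plane.

3). By Lemma 3, the extremal trajectories can be reached from any starting point, even from a solution, with any error bound larger than $C$.

## 4 Lower bounds in other norms

We now show that the highest powers of $1-\theta$ in (8) and (9) cannot be lowered. Replacing $A$ by $u\mapsto rA(u/(\beta r))$ and $x_n$ by $\beta rx_n$ turns an example with parameters $(M/(\beta r),1,1)$ into one with parameters $(M,r,\beta)$. In both proofs we may therefore take $r=\beta=1$ and $M\ge1$. We write $\varepsilon:=1-\theta$.

Let $W_d$ be the space of sequences $w:\mathbb Z\to\mathbb R$ with $w(l+d)=-w(l)$, under the supremum norm. It is isometric to $\ell^\infty_d$, and each $w\in W_d$ satisfies $w(l)=\|w\|$ for some $l$. Put $\nabla w(l):=w(l)-w(l-1)$. Then
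$$2w(l)=\sum_{m=0}^{d-1}\nabla w(l-m),\qquad\text{so}\qquad\|w\|\le\frac d2\|\nabla w\|.\tag{14}$$
In particular, $\nabla$ is a bijection of $W_d$. The first example is an upwind difference operator.

**Theorem 4** *Let $M\ge\beta r$ and $3/4\le\theta<1$. For some $d$ there are a Lipschitz continuous m-accretive operator on $\ell_d^\infty$ satisfying (3), and a sequence generated by (1) subject to (4), with $\beta_n\equiv\beta$, such that*
$$\|u_n\|\ge\frac{M^2}{128\,\beta r(1-\theta)^2}\quad\text{for all }n.$$

**Proof:**

Let $d$ be the largest even integer not exceeding $M/\varepsilon$. Then $d\ge4$ and $d\ge M/(2\varepsilon)$. Let $h:\mathbb R\to\mathbb R$ be the odd continuous function which is the identity on $[0,\varepsilon]\cup[1,\infty)$, equals $1$ on $[2\varepsilon,1]$, and is affine on $[\varepsilon,2\varepsilon]$. Define $A$ on $W_d$ by
$$(Au)(l):=h(\nabla u(l)).$$
The slopes of $h$ lie in $[0,1/\varepsilon]$. So with $T:=I-\varepsilon A$, each coordinate of $Tu-Tu'$ is a convex combination of two coordinates of $u-u'$. Thus $T$ is nonexpansive on the whole space, and $A=(I-T)/\varepsilon$ is m-accretive.

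If $\|Au\|<1$, then $\|\nabla u\|<2\varepsilon$, and (14) gives $\|u\|\le\varepsilon d\le M$. Hence (3) holds.

Put $f(0):=0$, $f(1):=\varepsilon$ and $f(m):=m/2$ for $m\ge2$. Define $q\in W_d$ by $q(l):=f(\min\{l,d-l\})$ for $0\le l\le d$. Then $h(q(l))=q(l)$ for all $l$, and
$$\|\nabla q\|\le\max\{\varepsilon,\,1-\varepsilon,\,1/2\}=\theta.$$
Let $w:=\nabla^{-1}q$, $u_n:=w(\cdot-n)$ and $x_n:=u_n+Au_n$. Then $J_1x_n=u_n$, and the error $e_n=x_{n+1}-u_n=-\nabla q(\cdot-n)$ has norm at most $\theta$. Finally, by (14),
$$\|u_n\|\ge w(d)=\frac12\sum_{l=1}^dq(l)\ge\frac14\Bigl(\frac{d^2}4-2\Bigr)\ge\frac{d^2}{32}\ge\frac{M^2}{128\,\varepsilon^2}.\qquad■$$

In the second example, a travelling wave is combined with a large constant component and a slow rotation. The wave and the constant component determine the distance from the trajectory to the points where $A$ is small. The rotation determines the distances between points of the trajectory.

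**Theorem 5** *Let $M\ge\beta r$ and $15/16\le\theta<1$. There are a finite dimensional normed space, an accretive operator in it satisfying (3) and (5), and a sequence generated by (1) subject to (4), with $\beta_n\equiv\beta$, such that*
$$\|u_n\|\ge\frac{M^2}{20480\,\beta r(1-\theta)^4}\quad\text{for all }n.$$

**Proof:**

Step 1: The space. Put $k:=\lfloor M/(4\varepsilon)\rfloor$ and $d:=2k+7$. Then
$$k\ge4,\qquad k\ge\frac M{8\varepsilon}\ge2M,\qquad d\le4k\le\frac M\varepsilon,\qquad2d\le\frac k{2\varepsilon}.$$
Let $P$ be the largest multiple of $2d$ not exceeding $k/(2\varepsilon)$, so that $P\ge k/(4\varepsilon)\ge16$. Put
$$v:=P/10,\qquad S:=P^2/40,\qquad\omega:=2\pi/P.$$
We have $v>1$, $kv/2>M$ and $4\varepsilon S=\varepsilon Pv\le kv/2$. Hence
$$kv>2M\quad\text{and}\quad kv-M\ge4\varepsilon S.\tag{15}$$
Let $X:=\mathbb R\times W_d\times\mathbb C$, regarded as a real space, with the norm
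$$\|(a,g,z)\|:=\max\{|a|,\ (1-2\varepsilon)|a|+\|g\|,\ |z|\}.$$

Step 2: The trajectory. Let $q\in W_d$ have the values
$$\underbrace{v,\dots,v}_{k},\ 3\varepsilon,\ 2\varepsilon,\ \varepsilon,\ 0,\ -\varepsilon,\ -2\varepsilon,\ -3\varepsilon,\ \underbrace{-v,\dots,-v}_{k}$$
at $l=1,\dots,d$. Then $q$ is nondecreasing for $d\le l\le2d+1$. Together with the list above, this shows that for every $l$,
$$q(l)\ge-2\varepsilon\quad\Longrightarrow\quad q(l+1)\ge\min\{q(l),2\varepsilon\}-\varepsilon.\tag{16}$$
Let $w:=\nabla^{-1}q$. Since $2k$ consecutive values of $q$ equal $-v$, we have $\|w\|\ge kv$.

For $n\in\mathbb Z$ put $w_n:=w(\cdot-n)$, $z_n:=Se^{i\omega n}$ and
$$u_n:=(2S,\,w_n,\,z_n),\qquad e_{n-1}:=\bigl(0,\ \theta\operatorname{sign}w_n,\ (1-\cos\omega)z_n\bigr).$$
Since $S(1-\cos\omega)\le\pi^2/20<\theta$, we have $\|e_{n-1}\|\le\theta$. In accordance with (6), set
$$\eta_n:=u_{n-1}+e_{n-1}-u_n=\bigl(0,\ q(\cdot-n+1)+\theta\operatorname{sign}w_n,\ -iz_n\sin\omega\bigr).$$
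All these sequences have period $P$, and
$$\|u_n\|\ge2S=\frac{P^2}{20}\ge\frac{k^2}{320\,\varepsilon^2}\ge\frac{M^2}{20480\,\varepsilon^4}.$$

Step 3: The operator. Let $\chi$ be the projection of $\mathbb R$ onto $[-2\varepsilon,2\varepsilon]$. For $y=(y_1,y_2,y_3)\in B_1$, define $p_y\in W_d$ by $\nabla p_y(l)=\chi(y_2(l))$. By (14), $\|p_y\|\le\varepsilon d\le M$. Put
$$A:=\bigl\{\bigl((0,p_y,0),\,y\bigr):y\in B_1\bigr\}\cup\{(u_n,\eta_n):n\in\mathbb Z\}.$$
Condition (5) holds by construction. Condition (3) holds because $\|\eta_n\|\ge S\sin\omega\ge4S/P=v>1$. Once $A$ is known to be accretive, the sequence $x_n:=u_n+\eta_n$ satisfies (1).

Step 4: Accretivity. Two elements of $A$ with the same first entry need no checking, so there are three cases.

(a). Let $y,y'\in B_1$ and $g:=p_y-p_{y'}\neq0$. As $g$ is periodic and not constant, there is $l$ with $g(l)=\|g\|$ and $\nabla g(l)>0$. Then $\chi(y_2(l))>\chi(y'_2(l))$, and so $y_2(l)>y_2'(l)$. Evaluation of the second component at $l$ is the required functional.

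(b). Let $n,m\in\mathbb Z$ and $t:=\operatorname{dist}(n-m,P\mathbb Z)\ge1$. Then
$$\|w_n-w_m\|\le vt=\frac{4St}P\le2S\sin\frac{\pi t}P=|z_n-z_m|.$$
So the real scalar product of the third component with $(z_n-z_m)/|z_n-z_m|$ is norming for $u_n-u_m$. It vanishes at $\eta_n-\eta_m$.

(c). Let $n\in\mathbb Z$ and $y\in B_1$. Choose $l$ with $(w_n-p_y)(l)=\|w_n-p_y\|$, and put
$$j(a,g,z):=(1-2\varepsilon)a+g(l).$$
By (15), $\|w_n-p_y\|\ge kv-M\ge4\varepsilon S$. Thus the middle term in the norm of $u_n-(0,p_y,0)$ is at least $2S$, and $j$ is norming for this vector. Also $w_n(l)\ge kv-2M>0$.

Since $w_n-p_y$ is maximal at $l$, we have $q(l-n)\ge\chi(y_2(l))\ge-2\varepsilon$. Now (16) gives
$$j(\eta_n)=q(l-n+1)+1-\varepsilon\ge1-2\varepsilon+\chi(y_2(l)).$$
If $y_2(l)\ge2\varepsilon$, the right-hand side equals $1$, which is at least $j(y)$. Otherwise $y_2(l)\le\chi(y_2(l))$, and the right-hand side is at least $(1-2\varepsilon)y_1+y_2(l)=j(y)$. In both cases $j(\eta_n-y)\ge0$. ■

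**Remark:** Theorem 5 shows that the fourth power in (8) is optimal under the hypotheses of Theorem 1. Its operator has a bounded graph, and so is not m-accretive. For m-accretive operators the exponent is $1$ in Hilbert spaces of dimension at least two (Theorem 3), and $2$ over the spaces $\ell^\infty(\Gamma)$ (Theorems 1 and 4). We have not determined its value, which lies in $[2,4]$, over all Banach spaces. The critical error level in Theorem 2 does not depend on this question.

## References

[1] O. A. Boikanyo and G. Moroşanu, *Modified Rockafellar's algorithms*, Math. Sci. Res. J. 13 (2009), 101-122.

[2] M. Bravo, R. Cominetti and M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, Math. Program. 175 (2019), 241-262.

[3] R. Cominetti, J. A. Soto and J. Vaisman, *On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. 199 (2014), 757-772.

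[4] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. 93 (1971), 265-298.

[5] H. Khatibzadeh, *Some remarks on the proximal point algorithm*, J. Optim. Theory Appl. 153 (2012), 769-778.

[6] W. A. Kirk and R. Schöneberg, *Zeros of m-accretive operators in Banach spaces*, Israel J. Math. 35 (1980), 1-8.

[7] Y. Kobayashi, *Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups*, J. Math. Soc. Japan 27 (1975), 640-665.

[8] B. K. Le, B. S. Mordukhovich and M. A. Théra, *Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions*, arXiv:2606.01536, 2026.

[9] G. Moroşanu, *Nonlinear Evolution Equations and Applications*, Reidel, Dordrecht, 1988.

[10] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. 14 (1976), 877-898.

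[11] A. J. Zaslavski, *Maximal monotone operators and the proximal point algorithm in the presence of computational errors*, J. Optim. Theory Appl. 150 (2011), 20-32.
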